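\documentclass[oribibl]{llncs}
\usepackage{times}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}
\begin{document}
\spnewtheorem{axiom}{Axiom}{\bfseries}{\rmfamily}
\newcommand{\Cat}{\mathrm{Cat}}
\newcommand{\ax}[1]{\textsf{\upshape(#1)}}
\newcommand{\Att}{\mathcal{R}^-}
\newcommand{\tle}{\trianglelefteq}

\title{An Axiomatic Characterisation of Argument Ranking with Categoriser Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The categoriser function gives each argument the strength $1/(1+s)$, where $s$ is the total strength of its attackers. Its ranking is known to satisfy many postulates, but so do other rankings. In this paper, we characterise it on all finite argumentation frameworks by axioms that speak only of rankings. The key axiom is majority: when two camps attack only each other and every attack is returned, the larger camp is at least as strong as the smaller one. We prove that a semantics satisfies abstraction, directionality, counter-transitivity, strict counter-transitivity, an Archimedean axiom and majority if and only if it ranks by the strengths $1/(1+\lambda s)$ for some constant $\lambda>0$. One further comparison fixes $\lambda=1$. Neither numerical strengths nor their addition is assumed. We also obtain a trichotomy without the Archimedean axiom, assuming instead that equal camps tie and that strict comparisons survive replication. Finally, with one more axiom, the characterisation extends to the weighted h-categoriser with positive weights.
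\end{abstract}

\section{Introduction}
Computational argumentation studies how conclusions can be drawn from arguments that conflict. In the abstract setting of Dung \cite{dung}, all that is known about the arguments is which of them attacks which. Extension-based semantics sort the arguments into a few classes. The ranking-based semantics of Amgoud and Ben-Naim \cite{ab13}, which follow the gradual valuations of \cite{cayrol}, order them by acceptability.

One of the most studied rankings comes from the categoriser function of Besnard and Hunter \cite{besnard}. Pu, Luo, Zhang and Luo \cite{pu} proved that its equations have exactly one solution, even when there are cycles. They also showed that the resulting ranking meets several postulates of \cite{ab13}, and that it violates cardinality precedence, by which fewer attackers are always better. Later work has compared semantics against longer lists of postulates \cite{bonzon}, introduced parametrised and weighted variants \cite{abdv16,abdv17}, and asked when two semantics produce the same ranking \cite{beuselinck}.

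However, checking a formula against postulates does not single it out. Why should the strengths of attackers be added? Why should their sum be turned into a reciprocal? Are there postulates on rankings alone that leave no other choice? Altman and Tennenholtz \cite{altman} answered the last question for PageRank. We know of no such result for the categoriser.

In this paper, we answer these questions by keeping a small part of cardinality precedence. Suppose that two camps of arguments attack only each other, and that every attack is mutual. Our \emph{majority} axiom says that being attacked by the whole of the larger camp is at least as bad as being attacked by the whole of the smaller one. We combine it with four established postulates and with an Archimedean axiom, adapted from the theory of scoring rules \cite{smith,young,myerson}. The semantics that satisfy these six axioms are exactly those that rank by $1/(1+\lambda s)$, where $s$ is the total strength of the attackers and $\lambda>0$ is a constant. A single comparison selects $\lambda=1$ (Theorem~\ref{thm:main}). In the theory of scoring rules, addition comes from an axiom on merging electorates. We assume no counterpart of that axiom, and derive both the sum and the reciprocal from the behaviour of the ranking on cycles.

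Section~2 fixes the notation and recalls the basic postulates and the categoriser function. Section~3 introduces the new axioms and proves the characterisation, together with a variant that has no Archimedean axiom. Section~4 shows that none of the three new axioms of the characterisation can be omitted, and treats weighted arguments. Section~5 concludes.

\section{Preliminaries}

\subsection{Abstract argumentation framework}
An \emph{argumentation framework} \cite{dung} $\textit{AF}=\langle\mathcal X,\mathcal R\rangle$ consists of a finite set $\mathcal X$ of arguments and a set $\mathcal R\subseteq\mathcal X\times\mathcal X$ of attacks. Cycles and self-attacks are allowed. We write $\Att(x)$ for the set of attackers of $x$.

\begin{definition}[Dispute]
A dispute is a framework whose arguments are split into two possibly empty \emph{camps} $A$ and $B$, such that $\mathcal R$ is symmetric and no attack stays within a camp.
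\end{definition}

A camp may contain isolated arguments. For $p>q\ge1$, let $K_{p,q}$ be the dispute with a large camp of $p$ arguments, a small camp of $q$ arguments, and all attacks between the two.

Finite multisets are written additively. Thus $kM+a$ consists of $k$ copies of $M$ and one more element $a$. We write $|M|$ for the size of $M$, and $v(M)$ for the sum of a function $v$ over $M$, both counted with multiplicity.

\subsection{Ranking-based semantics and the basic axioms}
A \emph{ranking-based semantics} $\mathrm\Gamma$ assigns to every framework a total and transitive relation $\succeq$ on its arguments. We read $x\succeq y$ as ``$x$ is at least as acceptable as $y$'', and write $\succ$ and $\simeq$ for the strict part and for ties. We say that $\mathrm\Gamma$ \emph{refines} $\mathrm\Gamma'$ if it keeps every strict comparison of $\mathrm\Gamma'$, so that it can differ from $\mathrm\Gamma'$ only by breaking ties.

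A multiset $N$ \emph{dominates} $M$ if there is an injection $\delta$ from $M$ to $N$ with $\delta(a)\succeq a$ for all $a$ in $M$. It does so \emph{strictly} if, in addition, $|M|<|N|$ or $\delta(a)\succ a$ for some $a$. This is the group comparison of \cite{ab13}.

\begin{axiom}[Abstraction \ax{Ab}]
Isomorphisms of frameworks preserve the ranking.
\end{axiom}
\begin{axiom}[Directionality \ax{Di}]
If $S\subseteq\mathcal X$ receives no attack from outside $S$, then the ranking restricted to $S$ is the ranking of the subframework induced on $S$.
\end{axiom}
\begin{axiom}[Counter-Transitivity \ax{CT}]
If $\Att(y)$ dominates $\Att(x)$, then $x\succeq y$.
\end{axiom}
\begin{axiom}[Strict Counter-Transitivity \ax{SCT}]
If $\Att(y)$ strictly dominates $\Att(x)$, then $x\succ y$.
\end{axiom}

We call a semantics \emph{basic} if it satisfies these four axioms. Three of them are from \cite{ab13}. Axiom \ax{Di} is the ranking form of the directionality principle \cite{baroni,abdv17}, and it strengthens the independence postulate of \cite{ab13,pu}. We will also refer to \emph{cardinality precedence} \ax{CP} \cite{ab13}, which requires $x\succ y$ whenever $|\Att(x)|<|\Att(y)|$.

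\subsection{Categoriser function}
For $g(s)=1/(1+s)$, the next lemma is due to \cite{pu} when $\omega=1$ and to \cite{abdv17} for general $\omega$. We include the standard argument because we need other functions $g$ as well.

\begin{lemma}\label{lem:unique}
Let $g:[0,\infty)\to(0,1]$ be continuous and strictly decreasing, with $s\,g(s)$ strictly increasing. For every framework and every $\omega:\mathcal X\to(0,1]$, there is exactly one $v:\mathcal X\to(0,1]$ such that $v(x)=\omega(x)\,g\big(v(\Att(x))\big)$ for all $x$.
\end{lemma}
\begin{proof}
Brouwer's theorem gives a solution in $[0,1]^{\mathcal X}$, and it is positive. Suppose that $v\ne v'$ are solutions, and let $\mu>1$ be the largest of the ratios $v(x)/v'(x)$ and $v'(x)/v(x)$. By symmetry, assume $v(x)=\mu v'(x)$. Then $x$ is attacked, so $s=v(\Att(x))>0$. Since $v'(\Att(x))\le\mu s$, we get $v'(x)\ge\omega(x)g(\mu s)>\omega(x)g(s)/\mu=v(x)/\mu$, a contradiction. \qed
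\end{proof}

Let $\mathrm\Gamma_g$ be the semantics that ranks by this solution for $\omega=1$, larger values being better. For $\lambda>0$, we write $\Cat_\lambda$ for the case $g(s)=1/(1+\lambda s)$, whose equations are
\begin{equation}\label{eq:cat}
v(x)=\frac1{1+\lambda\, v(\Att(x))},\qquad x\in\mathcal X .
\end{equation}
The categoriser-based ranking semantics of \cite{pu} is $\Cat_1$.

\section{Deriving the categoriser function from ranking axioms}

\subsection{Axioms on groups of attackers}
A ranking of arguments also compares groups of arguments, through the harm they do to a target.

\begin{definition}[Harm]\label{def:harm}
Let $M$ and $N$ be finite multisets of arguments of a framework. For each occurrence of an argument $a$ in $M$ or $N$, add a \emph{copy} of $a$, that is, a new argument with the same attackers as $a$. Then add two \emph{targets}: $z_M$, attacked by the copies made for $M$, and $z_N$, attacked by those made for $N$. We write $M\sqsubseteq N$ if $z_M\succeq z_N$ in the resulting framework.
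\end{definition}

So $M\sqsubseteq N$ means that $N$ is at least as harmful as $M$. We write $\sqsubset$ and $\equiv$ for the strict part and for ties. The characterisation uses the following three axioms.

\begin{axiom}[Majority \ax{Ma}]
If a dispute has camps $A$ and $B$ with $|B|<|A|$, then $B\sqsubseteq A$.
\end{axiom}

In a dispute, neither side has an attack that the other does not return. The axiom says that such attacks cannot make the smaller camp the stronger one. It follows from \ax{CP}, so it holds for the discussion-based and burden-based semantics of \cite{ab13}.

The next axiom says that any advantage, repeated often enough, outweighs one extra attacker.

\begin{axiom}[Archimedean Property \ax{Ar}]
If $M\sqsubset N$ and $a$ is any argument, then $kM+a\sqsubset kN$ for all sufficiently large $k$.
\end{axiom}

The third axiom is a single comparison, and it serves only to fix a constant.

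\begin{axiom}[Halving \ax{Ha}]
In the framework with two arguments $a,b$ and the single attack $(a,b)$, we have $2b\equiv a$.
\end{axiom}

Most of the proof uses only two consequences of \ax{Ma} and \ax{Ar}, which we state separately.

\begin{axiom}[Balance \ax{Ba}]
If a dispute has camps $A$ and $B$ with $|A|=|B|$, then $A\equiv B$.
\end{axiom}
\begin{axiom}[Replication \ax{Re}]
If $M\sqsubset N$, then $kM\sqsubset kN$ for all sufficiently large $k$.
\end{axiom}

\begin{proposition}\label{prop:sound}
Every $\mathrm\Gamma_g$ is basic and satisfies \ax{Ar} and \ax{Re}. Every $\Cat_\lambda$ also satisfies \ax{Ma} and \ax{Ba}, and it satisfies \ax{Ha} if and only if $\lambda=1$.
\end{proposition}
\begin{proof}
Uniqueness in Lemma~\ref{lem:unique} gives \ax{Ab} and \ax{Di}. Axioms \ax{CT} and \ax{SCT} hold because $v>0$ and $g$ is strictly decreasing. A copy has the value of its original, so $M\sqsubseteq N$ if and only if $v(M)\le v(N)$. This gives \ax{Ar} and \ax{Re}.

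Equation \eqref{eq:cat} can be written as $1-v(a)=\lambda\sum_{b\in\Att(a)}v(a)v(b)$. In a dispute, summing the right-hand side over either camp counts each mutual attack once. Hence
\begin{equation}\label{eq:cons}
v(A)-v(B)=|A|-|B| ,
\end{equation}
which gives \ax{Ma} and \ax{Ba}. Lastly, \ax{Ha} says that $2/(1+\lambda)=1$. \qed
\end{proof}

\begin{example}\label{ex:dispute}
Under $\Cat_1$, the members of the large camp of $K_{4,3}$ have strength $1/2$, and those of the small camp have strength $1/3$. The totals are $2$ and $1$, so the lead of one argument is preserved.

Now take $g(s)=(1+3s)^{-1/2}$. In $K_{2,1}$, the members of the large camp have strength about $0.652$ and their opponent about $0.451$, so the lead shrinks to about $0.852$. Take seven disjoint copies and give the small side six isolated arguments. Since $7\cdot0.853<6$, a camp of $13$ arguments is now more harmful than its $14$ opponents.
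\end{example}

\subsection{Ranks and disputes}\label{sec:ranks}
Let $\mathrm\Gamma$ be basic. We compare arguments of different frameworks by ranking them in the disjoint union. By \ax{Ab} and \ax{Di}, the outcome does not change when further frameworks are added to the union, so this comparison is total and transitive. Corresponding arguments of isomorphic frameworks are tied, since an automorphism of the union swaps them. Hence the comparison agrees with $\mathrm\Gamma$ within each framework. We call its equivalence classes \emph{ranks}. They form a totally ordered set $T$. By \ax{Di}, an argument keeps its rank when we add arguments that do not attack the old ones.

For a finite multiset $M$ of ranks, let $\varphi(M)$ be the rank of an argument whose attackers have the ranks $M$. Such an argument exists by \ax{Di}, and its rank is determined by \ax{CT}. Every rank is of this form. A copy has the rank of its original, so
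\[
M\sqsubseteq N\iff\varphi(M)\succeq\varphi(N),
\]
and all the axioms can be read as statements about ranks. If $N$ dominates $M$ then $M\sqsubseteq N$, and strict dominance gives $M\sqsubset N$. Put
\[
\top=\varphi(\emptyset),\qquad u_n=\varphi(n\top)\quad(n\ge1).
\]
Then $\top$ is the highest rank, $\top\succ u_1\succ u_2\succ\cdots$, and every rank is above $u_n$ for large $n$.

\begin{lemma}\label{lem:derived}
A basic semantics that satisfies \ax{Ma} and \ax{Ar} satisfies \ax{Ba} and \ax{Re}.
\end{lemma}
\begin{proof}
If $M\sqsubset N$, then $kM\sqsubseteq kM+\top\sqsubset kN$ for large $k$, which is \ax{Re}. Suppose that a dispute has $|A|=|B|$ and $B\sqsubset A$. Then $kB+\top\sqsubset kA$ for some $k$. But $kB+\top$ and $kA$ are the camps of $k$ disjoint copies of the dispute together with one isolated argument. This contradicts \ax{Ma}. \qed
\end{proof}

From here to the end of Section~\ref{sec:values}, we assume that $\mathrm\Gamma$ is basic and satisfies \ax{Ba} and \ax{Re}.

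Write $M\tle N$ if $kM\sqsubseteq kN$ for all $k\ge1$, and $M\approx N$ if both $M\tle N$ and $N\tle M$. The relation $\tle$ is transitive, and it holds whenever $N$ dominates $M$. Moreover, for every integer $j\ge1$,
\begin{equation}\label{eq:scale}
M\sqsubset N\ \Rightarrow\ M\tle N,\qquad\qquad jM\tle jN\ \Leftrightarrow\ M\tle N .
\end{equation}
Indeed, suppose that $M\tle N$ fails, so $iN\sqsubset iM$ for some $i$. By \ax{Re}, $kiN\sqsubset kiM$ for all large $k$. This excludes $jM\tle jN$, and by \ax{Re} it also excludes $M\sqsubset N$. The remaining implication is immediate.

By \eqref{eq:scale}, we can extend $\tle$ to multisets with nonnegative rational multiplicities by clearing denominators. Both sides of a comparison may then be scaled by a positive rational. Note that we do not yet know that two comparisons may be added.

Disputes, on the other hand, may be added. Call $(A,B)$ a \emph{dispute pair} if some positive multiple of it lists the ranks of the two camps of a dispute. By taking disjoint unions, we see that dispute pairs are closed under sums, positive rational scaling and swapping the two sides. They include $(\top,\emptyset)$. By \ax{Ba},
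\begin{equation}\label{eq:bal}
A\approx B\quad\text{for every dispute pair $(A,B)$ with $|A|=|B|$.}
\end{equation}

Let $x_{p,q}$ and $y_{p,q}$ be the ranks in the small and in the large camp of $K_{p,q}$, respectively. Adding $p-q$ isolated arguments to the small camp gives $p\,y_{p,q}\approx(p-q)\top+q\,x_{p,q}$. Therefore
\begin{equation}\label{eq:K}
y_{p,q}=\varphi(q\,x_{p,q}),\qquad x_{p,q}=\varphi(p\,y_{p,q})\preceq u_{p-q}.
\end{equation}

\subsection{From balance to strength values}\label{sec:values}
In this subsection we assume, in addition, that $\mathrm\Gamma$ violates \ax{CP}. We first construct numbers that obey \eqref{eq:cons}. We then show that their sums govern harm, and finally that they obey \eqref{eq:cat}, apart from one degenerate case. The first step is a separation argument of the kind used in measurement theory \cite{scott}.

\begin{lemma}[Conserved strength]\label{lem:cons}
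There is a non-decreasing function $v:T\to[0,1]$, with $v(\top)=1$ and $\inf v=0$, such that \eqref{eq:cons} holds in every dispute.
\end{lemma}
\begin{proof}
As \ax{CP} fails, there are $M\sqsubseteq N$ with $|M|>|N|=k$. Let $t_0$ be a rank strictly below all members of $M$. Then $(k+1)t_0\sqsubset M\sqsubseteq N\sqsubseteq k\top$, and in particular $k\ge1$. For $p=(k+1)q$ we have $k\top\tle k\top+x_{p,q}\approx(k+1)y_{p,q}$. Hence $(k+1)t_0\sqsubset(k+1)y_{p,q}$, and so $t_0\prec y_{p,q}$ for all $q$.

Let $V$ be the vector space over $\mathbb Q$ with a basis element $[t]$ for each rank $t\prec\top$. Put $[\top]=0$, extend $[\cdot]$ additively to multisets, and let $e=[t_0]$. Let $P$ be the set of nonnegative rational combinations of the vectors
\[
[t]-[t']\quad(t\preceq t')\qquad\text{and}\qquad[A]-[B]\quad\big((A,B)\text{ a dispute pair}\big).
\]
Every $[t]$ lies in $P$. Given $t$, take $p=(k+1)q$ with $q$ so large that $x=x_{p,q}\preceq t$, which is possible by \eqref{eq:K}. With $y=y_{p,q}$,
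\begin{equation}\label{eq:unit}
(k+1)e-[t]=(k+1)\big([t_0]-[y]\big)+\big((k+1)[y]-[x]\big)+\big([x]-[t]\big)\in P .
\end{equation}

We claim that $-e\notin P$. Otherwise, after clearing denominators and merging disputes, we have
\[
-ne=[A]-[B]+\textstyle\sum_j\big([t_j]-[t'_j]\big),
\]
where $n\ge1$, $t_j\preceq t'_j$, and $A,B$ are the camps of one dispute. By adding isolated arguments, we may assume $|A|=|B|$. Put $L=nt_0+\sum_jt_j$ and $L'=n\top+\sum_jt'_j$. The multisets $A+L$ and $B+L'$ have the same size and agree outside $\top$, so they are equal. For every rank $t$, the multiset $L'$ has at least as many members $\succeq t$ as $L$ has, and strictly more when $t=\top$. The same is therefore true of $A$ compared with $B$. Matching the members in sorted order shows that $A$ strictly dominates $B$. This contradicts \ax{Ba} and proves the claim.

Define $\pi(\xi)=\inf\{c\in\mathbb Q:ce-\xi\in P\}$ for $\xi\in V$. By \eqref{eq:unit}, this set is non-empty for every $\xi$. If $ce-\xi$ and $c'e+\xi$ both lie in $P$, then $c+c'\ge0$ by the claim. So $\pi$ is real-valued. It is sublinear, with $\pi(e)=1$ and $\pi(-e)=-1$. The Hahn--Banach theorem, whose proof applies unchanged over $\mathbb Q$, gives a $\mathbb Q$-linear map $d:V\to\mathbb R$ with $d\le\pi$. Then $d(e)=1$. Also $d\ge0$ on $P$, because $\pi(-\xi)\le0$ for $\xi\in P$.

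It follows that $d([t])$ is non-increasing in $t$, lies in $[0,k+1]$, and has the same sum over the two camps of any dispute. Take $v(t)=1-d([t])/\sup_{t'}d([t'])$. \qed
\end{proof}

Fix such a function $v$. Note that $v(t)<v(t')$ implies $t\prec t'$, and that $v(u_n)\to0$. In $K_{p,q}$, equation \eqref{eq:cons} reads
\begin{equation}\label{eq:Kv}
p\,v(y_{p,q})=p-q+q\,v(x_{p,q}).
\end{equation}
For a rational $\sigma\in(0,1)$, call $(x,y)=(x_{p,q},y_{p,q})$ a \emph{$\sigma$-pair} if $q/p=1-\sigma$. Then $\big(y,(1-\sigma)x\big)$ is a dispute pair, and $v(y)\ge\sigma$. By \eqref{eq:K} and \eqref{eq:Kv}, taking $p$ large puts $x$ below any given rank and $v(y)$ as close to $\sigma$ as we wish. By \eqref{eq:bal}, any $\sigma_i$-pairs $(x_i,y_i)$ satisfy
\begin{equation}\label{eq:mix}
\textstyle\sum_i y_i\approx\big(\sum_i\sigma_i\big)\top+\sum_i(1-\sigma_i)x_i .
\end{equation}
This remains true if some of the terms have $\sigma_i=1$ and $y_i=\top$.

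\begin{lemma}[Additivity]\label{lem:add}
Let $M$ and $N$ be multisets of ranks with integer multiplicities. If $v(M)<v(N)$, then $M\sqsubset N$.
\end{lemma}
\begin{proof}
\emph{Step 1: if $c$ is rational and $0<c<v(N)$, then $c\top\tle N$.}

List the members $t_i$ of $N$ with $v(t_i)>0$. Choose rationals $\sigma_i\in(0,v(t_i))$ with $\sum_i\sigma_i\ge c$, and $\sigma_i$-pairs with $v(y_i)<v(t_i)$. Then $c\top\tle\sum_iy_i\tle N$, by \eqref{eq:mix} and dominance.

\smallskip
An upper bound is harder, because the terms $x_i$ in \eqref{eq:mix} can no longer be dropped. The next two steps show that sufficiently weak attackers are negligible.

\smallskip
\emph{Step 2: for all integers $m\ge1$ and $\ell\ge3$, there are ranks $y,z$ such that $v(y)\ge1-1/\ell$ and $y+mz\tle(1+1/\ell)\top$.}

Take $q$ disjoint copies of $K_{\ell q,q}$. Add $m\ell q$ new arguments, each in mutual attack with all $q^2$ members of the small camps. The result is a dispute. By \ax{Ab}, the members of the small camps share a rank $x$, those of the large camps share a rank $y$, and the new arguments share a rank $z$. We have
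\[
y=\varphi(qx),\qquad x=\varphi(\ell q\,y+m\ell q\,z).
\]
Equation \eqref{eq:cons} gives $q^2(1-v(x))=\ell q^2(1-v(y))+m\ell q(1-v(z))$. Hence
\begin{equation}\label{eq:star}
1-\frac1\ell\ \le\ v(y)\ \le\ 1-\frac1\ell+\frac{v(x)}\ell+\frac mq .
\end{equation}
In particular $v(y)>1/\ell$. Step~1 now gives $q\top\sqsubseteq\ell q\,y$, so $x\preceq u_q$. By \eqref{eq:star}, we can therefore fix $q$ so large that $v(y)<1-1/(\ell+1)$.

Let $x'=x_{(\ell+1)q,q}$ and $y'=y_{(\ell+1)q,q}$. By \eqref{eq:Kv}, $v(y')\ge1-1/(\ell+1)$. Thus $\varphi(qx')=y'\succ y=\varphi(qx)$, and \ax{CT} forces $x\succ x'$. In terms of the attackers of $x$ and $x'$, this says that
\[
\ell q\,y+m\ell q\,z\ \sqsubset\ (\ell+1)q\,y'\ \sqsubseteq\ (\ell+1)q\,\top .
\]
Apply \eqref{eq:scale} and divide by $\ell q$.

\smallskip
\emph{Step 3: for every integer $m\ge1$ and rational $\theta>1$, there is a rank $t$ such that $\top+mt\tle\theta\top$.}

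Choose $\ell\ge3$ with $(\ell+1)/(\ell-2)\le\theta$, put $\alpha=1-2/\ell$, and take $y,z$ from Step~2. Choose an $\alpha$-pair $(x_1,y_1)$ with $v(y_1)<1-1/\ell$, so that $y_1\prec y$. Choose an $\frac{\alpha}{m+\alpha}$-pair $(x_2,y_2)$ with $x_2\prec z$. Both $\big((1-\alpha)x_1,\,y_1\big)$ and $\big((m+\alpha)y_2,\,mx_2\big)$ are dispute pairs, and the two sides of their sum have the same size $m+1$. By \eqref{eq:bal} and dominance,
\begin{align*}
\alpha(\top+mx_2)&\tle\alpha\top+mx_2\approx(m+\alpha)y_2\tle(1-\alpha)x_1+(m+\alpha)y_2\\
&\approx y_1+mx_2\tle y+mz\tle(1+1/\ell)\top .
\end{align*}
Divide by $\alpha$ and take $t=x_2$.

\smallskip
\emph{Step 4: if $c$ is rational and $c>v(M)$, then $M\tle c\top$.}

Choose a rational $c'\in(v(M),c)$ and a positive integer $m\ge|M|/c'$. Take $t$ from Step~3 with $\theta=c/c'$. List the members $t_i$ of $M$. If $v(t_i)=1$, put $\sigma_i=1$ and $y_i=\top$. Otherwise choose a rational $\sigma_i\in(v(t_i),1)$ and a $\sigma_i$-pair with $x_i\preceq t$. We can do this with $\sum_i\sigma_i\le c'$. In both cases $y_i\succeq t_i$, so \eqref{eq:mix} and dominance give
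\[
M\tle\textstyle\sum_iy_i\tle c'(\top+mt)\tle c\top .
\]

\smallskip
To finish, let $v(M)<v(N)$. Choose $n$ and a rational $c$ with $v(M)+v(u_n)<c<v(N)$. By \ax{SCT} and Steps 4 and~1, $M\sqsubset M+u_n\tle c\top\tle N$. \qed
\end{proof}

By Lemma~\ref{lem:add}, $M\sqsubseteq N$ implies $v(M)\le v(N)$. We may therefore define the \emph{total attack} on a rank $t$ by $s(t)=v(M)$, for any $M$ with $\varphi(M)=t$. The function $s$ is non-increasing, and $s(u_n)=n$.

\begin{lemma}[Reciprocal law]\label{lem:rec}
If $v(u_1)>0$, then there is $\lambda>0$ such that $v(t)=1/(1+\lambda s(t))$ for every rank $t$.
\end{lemma}
\begin{proof}
Put $c^-=\liminf_n n\,v(u_n)$ and $c^+=\limsup_n n\,v(u_n)$. Given a real $\beta>0$, let $q_n=\lceil\beta n\rceil$, and let $x_n,y_n$ be the ranks in the small and in the large camp of $K_{n+q_n,q_n}$. By \eqref{eq:K} and \eqref{eq:Kv},
\[
x_n\preceq u_n,\qquad s(y_n)=q_nv(x_n),\qquad s(x_n)=n+s(y_n),\qquad v(y_n)\to\frac1{1+\beta}.
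\]
Let $t$ be a rank with $v(t)>0$, and put $b(t)=1/v(t)-1$.

If $\beta>b(t)$, then $y_n\prec t$ for large $n$. So $s(t)\le s(y_n)\le q_nv(u_n)$, and we obtain
\begin{equation}\label{eq:up}
s(t)\le\beta c^-\qquad\text{for all }\beta>b(t).
\end{equation}
If $\beta<b(t)$, then $y_n\succ t$ for large $n$, so $s(y_n)\le s(t)$. Fix an integer $j>s(t)$. Then $s(x_n)<n+j$, and hence $x_n\succ u_{n+j}$. So $q_nv(u_{n+j})\le q_nv(x_n)\le s(t)$, and we obtain
\begin{equation}\label{eq:low}
\beta c^+\le s(t)\qquad\text{for all }\beta\text{ with }0<\beta<b(t).
\end{equation}

Taking $t=u_1$ in \eqref{eq:up} shows that $c^->0$. Thus $v(u_n)>0$ for large $n$, and $v$ is positive on all ranks. Since $\inf v=0$, some rank has $b(t)>0$. For this rank, \eqref{eq:up} and \eqref{eq:low} give $c^+\le s(t)/b(t)\le c^-$. So $c^-$ and $c^+$ have a common value $c\in(0,\infty)$. The same two inequalities now give $s(t)=c\,b(t)$ for every rank $t$. Take $\lambda=1/c$. \qed
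\end{proof}

\subsection{Characterisation of the categoriser-based ranking semantics}
We first describe what happens without the Archimedean axiom. Under \ax{CP}, quality never makes up for number. At the other extreme, say that a semantics has \emph{void dominance} \ax{VD} if $M\sqsubset a$ whenever $a$ is unattacked and every member of $M$ has an unattacked attacker.

\begin{theorem}[Trichotomy]\label{thm:tri}
Let $\mathrm\Gamma$ be a basic semantics that satisfies \ax{Ba} and \ax{Re}. Then exactly one of the following holds:
\begin{enumerate}[\rm(i)]
\item $\mathrm\Gamma$ satisfies \ax{CP};
\item $\mathrm\Gamma$ satisfies \ax{VD};
\item $\mathrm\Gamma$ refines $\Cat_\lambda$ for a unique $\lambda>0$.
\end{enumerate}
If $\mathrm\Gamma$ also satisfies \ax{Ha}, then it refines $\Cat_1$.
\end{theorem}
\begin{proof}
Suppose that (i) fails, and take $v$ from Lemma~\ref{lem:cons}. An argument with an unattacked attacker has rank at most $u_1$. So if $v(u_1)=0$, Lemma~\ref{lem:add} gives (ii). If $v(u_1)>0$, then by Lemma~\ref{lem:rec} the values of $v$ solve \eqref{eq:cat} in every framework, with the same $\lambda$. By Lemma~\ref{lem:unique}, they are the strengths of $\Cat_\lambda$. As $v(x)>v(y)$ implies $x\succ y$, the semantics $\mathrm\Gamma$ refines $\Cat_\lambda$.

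Cases (i) and (ii) disagree on the comparison of $2u_1$ with $\top$. A refinement of $\Cat_\lambda$ has $2u_n\sqsubset\top$ for large $n$, which excludes (i). It has $ju_1\sqsubset k\top$ when $j/k<1+\lambda$, and $k\top\sqsubset ju_1$ when $j/k>1+\lambda$. This excludes (ii) and determines $\lambda$. Lastly, $2u_1\equiv\top$ is incompatible with (i), with (ii), and with (iii) for $\lambda\ne1$. \qed
\end{proof}

Thus $\Cat_1$ is the coarsest basic semantics that satisfies \ax{Ba}, \ax{Re} and \ax{Ha}. The Archimedean axiom removes both extremes and all freedom to break ties.

\begin{theorem}[Characterisation]\label{thm:main}
A ranking-based semantics satisfies \ax{Ab}, \ax{Di}, \ax{CT}, \ax{SCT}, \ax{Ar} and \ax{Ma} if and only if it is $\Cat_\lambda$ for some $\lambda>0$. The categoriser-based ranking semantics $\Cat_1$ is the only one that satisfies these six axioms and \ax{Ha}.
\end{theorem}
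\begin{proof}
By Proposition~\ref{prop:sound}, it is enough to show that the six axioms force $\mathrm\Gamma=\Cat_\lambda$ for some $\lambda$. By Lemma~\ref{lem:derived}, Theorem~\ref{thm:tri} applies. Axiom \ax{SCT} gives $\emptyset\sqsubset u_1\sqsubset\top$. So \ax{Ar} gives $\top\sqsubset ku_1$ and $ku_1+\top\sqsubset k\top$ for large $k$. The first comparison excludes \ax{VD}, and the second excludes \ax{CP}. Hence $\mathrm\Gamma$ refines some $\Cat_\lambda$, with strengths $v$.

Conversely, suppose that $x\succ y$ under $\mathrm\Gamma$, and put $M=\Att(x)$ and $N=\Att(y)$. Then $M\sqsubset N$, so $kM+\top\sqsubset kN$ for some $k$. Since $\mathrm\Gamma$ refines $\Cat_\lambda$, we must have $k\,v(M)+1\le k\,v(N)$. Thus $v(M)<v(N)$ and $v(x)>v(y)$. The two semantics have the same strict comparisons, so they are equal. \qed
\end{proof}

\begin{remark}
Axiom \ax{Ma} concerns only symmetric bipartite frameworks and the targets added to them. The theorem nevertheless determines the ranking on every framework, including trees, odd cycles and self-attacking arguments.
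\end{remark}

\section{Relating with other semantics}

\subsection{Semantics that omit an axiom}
\begin{proposition}
For each of \ax{Ma}, \ax{Ar} and \ax{Ha}, there is a basic semantics different from $\Cat_1$ that satisfies the other two.
\end{proposition}
\begin{proof}
To omit \ax{Ha}, take $\Cat_2$.

To omit \ax{Ma}, take $\mathrm\Gamma_g$ with $g(s)=(1+3s)^{-1/2}$, as in Example~\ref{ex:dispute}. By Proposition~\ref{prop:sound} it is basic and satisfies \ax{Ar}, and $g(1)=1/2$ gives \ax{Ha}. Since $g(5)=1/4$, it has $4u_5\equiv\top$, whereas $\Cat_1$ has $4u_5\sqsubset\top$.

To omit \ax{Ar}, let $v$ be the strengths of $\Cat_1$. Put $\gamma(x)=1$ if $v(x)=1/3$, and $\gamma(x)=0$ otherwise. Consider the equations
\[
h(x)=\gamma(x)-v(x)^2\,h(\Att(x)),\qquad x\in\mathcal X .
\]
Since $v(x)\,v(\Att(x))=1-v(x)<1$, their right-hand side is a contraction in the norm $\max_x|h(x)|/v(x)$. So they have a unique solution. Rank the arguments lexicographically by the pairs $(v(x),h(x))$. Uniqueness gives \ax{Ab} and \ax{Di}. In the lexicographic order, the pair of an argument is positive and is a strictly decreasing function of the sum of the pairs of its attackers. This gives \ax{CT} and \ax{SCT}, and \ax{Ma} follows from \eqref{eq:cons}. The pairs of $\top$, $u_1$ and $u_2$ are $(1,0)$, $(1/2,0)$ and $(1/3,1)$. Hence \ax{Ha} holds, but $\top\sqsubset3u_2$, whereas $\Cat_1$ has $\top\equiv3u_2$. \qed
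\end{proof}

\begin{remark}
All three cases of Theorem~\ref{thm:tri} occur. In a fixed framework, the solution of \eqref{eq:cat} is a continuous semialgebraic function of $\lambda$. So the ranking $\Cat_\lambda$ is eventually constant as $\lambda\downarrow0$, as $\lambda\uparrow\infty$ and as $\lambda\downarrow1$. Each instance of a basic axiom, of \ax{Ba}, or of the equivalence $M\sqsubseteq N\Leftrightarrow kM\sqsubseteq kN$ involves finitely many comparisons, and therefore passes to the three limit semantics. The first limit satisfies \ax{CP}, and the second satisfies \ax{VD}. The third refines $\Cat_1$ and breaks the tie between $2u_1$ and $\top$.
\end{remark}

\subsection{The weighted h-categoriser}
In a \emph{weighted framework}, each argument $x$ has a weight $\omega(x)\in(0,1]$. Consider the equations
\begin{equation}\label{eq:wcat}
v(x)=\frac{\omega(x)}{1+\lambda\,v(\Att(x))},\qquad x\in\mathcal X .
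\end{equation}
For $\lambda=1$ they define the weighted h-categoriser of \cite{abdv17}.

The axioms are adapted as follows. Isomorphisms preserve weights, and \ax{CT} and \ax{SCT} apply when $x$ and $y$ have the same weight. In Definition~\ref{def:harm}, a copy keeps the weight of its original and both targets have weight $1$. In \ax{Ma}, the condition $|B|<|A|$ becomes $\omega(B)<\omega(A)$. In \ax{Ha}, both weights are $1$. We need one more axiom, which says that harm does not depend on the weight of the target.

\begin{axiom}[Uniformity \ax{Un}]
If $\omega(x)=\omega(y)$, then $x\succeq y$ if and only if $\Att(x)\sqsubseteq\Att(y)$.
\end{axiom}

\begin{theorem}[Weighted characterisation]
A ranking-based semantics on weighted frameworks satisfies \ax{Ab}, \ax{Di}, \ax{CT}, \ax{SCT}, \ax{Ar}, \ax{Ma} and \ax{Un} if and only if it ranks by the solution of \eqref{eq:wcat} for some constant $\lambda>0$. It then satisfies \ax{Ha} if and only if $\lambda=1$.
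\end{theorem}
\begin{proof}
The proof of Proposition~\ref{prop:sound} shows that \eqref{eq:wcat} satisfies the axioms, and it gives the claim about \ax{Ha}. The only change is that \eqref{eq:cons} becomes
\begin{equation}\label{eq:wcons}
v(A)-v(B)=\omega(A)-\omega(B).
\end{equation}

Conversely, assume the axioms. Define ranks as in Section~\ref{sec:ranks}, with $\varphi$ and $\top$ referring to arguments of weight $1$. An isolated argument of weight less than $1$ has rank at most $\top$, by \ax{Ma} and \ax{SCT}. So $\top$ is the highest rank, by \ax{CT}.

Let $T_1$ be the set of ranks that occur in frameworks with all weights $1$. By Theorem~\ref{thm:main}, $T_1$ is ordered by the strengths $v$ of some $\Cat_\lambda$. These include the numbers $1/(1+\lambda k\,v(u_n))$, which are dense in $[0,1]$. Extend $v$ to all ranks by
\[
v(t)=\sup\{v(t'):t'\in T_1,\ t'\preceq t\},\qquad\sup\emptyset=0 .
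\]
By density, every multiset $M$ of ranks dominates a multiset $M^-$ over $T_1$ and is dominated by a multiset $M^+$ over $T_1$, with $v(M^-)$ and $v(M^+)$ as close to $v(M)$ as we wish. (Members of value $0$ are omitted from $M^-$.) It follows that $v(\varphi(M))=1/(1+\lambda v(M))$, and that $v(M)<v(N)$ implies $M\sqsubset N$. The reverse implication follows from \ax{Ar}, as in Theorem~\ref{thm:main}. Hence $M\sqsubseteq N$ if and only if $v(M)\le v(N)$. Taking singletons shows that $v$ represents the order of ranks.

Apply \ax{Ma} to disjoint copies of a dispute, with isolated arguments of weight $1$ added to either camp. This shows that every rational number below $\omega(A)-\omega(B)$ is at most $v(A)-v(B)$. By symmetry, \eqref{eq:wcons} holds. In particular, an unattacked argument has $v=\omega$.

Fix $w\in(0,1]$. In $K_{p,q}$, give weight $1$ to the small camp and weight $w$ to the large camp, and call their ranks $x$ and $y$. Then $v(x)=1/(1+\lambda p\,v(y))$, and \eqref{eq:wcons} gives
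\[
p\,(w-v(y))=q\,(1-v(x))=\lambda pq\,v(x)v(y).
\]
Hence $v(y)=w/(1+\lambda s)$, where $s=q\,v(x)$ is the total attack on $y$. Let $p\to\infty$ with $q/p\to\rho\in(0,w)$. Since $v(y)\ge w-q/p$, we get $v(x)\to0$ and then $v(y)\to w-\rho$. The values of $s$ obtained in this way are therefore dense in $(0,\infty)$.

By \ax{Un}, the value of an argument of weight $w$ is a non-increasing function of the total attack on it. This function agrees with $w/(1+\lambda s)$ at $s=0$ and on a dense set, and hence wherever it is defined. So $v$ solves \eqref{eq:wcat}, and Lemma~\ref{lem:unique} completes the proof. \qed
\end{proof}

\section{Conclusion}
We have shown that, among basic semantics with the Archimedean property, the rankings $\Cat_\lambda$ are the only ones under which a minority never outweighs the majority in a dispute. One comparison then selects the ranking of \cite{pu}, and one more axiom gives the weighted h-categoriser. With balance and replication in place of majority and the Archimedean property, a basic semantics either belongs to one of two extremes or refines some $\Cat_\lambda$. We have not classified the semantics within those two extremes, nor determined whether the four basic axioms can be weakened. Frameworks with supports as well as attacks are a natural next case.

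\end{document}
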